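\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Dual}{\mathrm{Dual}}

\title{When LP-Duality Completely Characterizes the Core\\ for All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani showed that optimal dual solutions give all core imputations of a bipartite $b$-matching game if $b$ is constant, and may miss some otherwise. We locate the boundary between the two behaviors. In our games, agents form teams of any size, both agents and teams have capacities, and the dual value of a team's capacity may be shared among its members.
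\begin{enumerate}
\item If no team contains another, as in every simple graph, then three combinatorial conditions are {\em necessary and sufficient} for the dual to give the whole core under every choice of non-negative weights. Given the list of teams, they can be tested in polynomial time. Under these conditions, whenever the core is non-empty, min-max fair, max-min fair and equitable imputations of the {\em whole} core can be found in polynomial time.
\item If the weights are given, deciding whether the dual gives the whole core is NP-complete for the bipartite $b$-matching game and NP-hard for the max-flow game, even with polynomially bounded capacities.
\end{enumerate}
\end{abstract}

\section{Introduction}

Shapley and Shubik \cite{SS71} proved that the core imputations of the assignment game are the optimal solutions of the dual of the matching LP. Vazirani \cite{Vaz23} asked how far this extends when agents have capacities. In his terms, the dual characterizes the core {\em completely} if it produces every core imputation, and {\em partially} if it produces only some. He proved that the characterization is complete for the bipartite $b$-matching game with constant $b$ \cite[Theorem 9]{Vaz23}, and gave examples in which it is partial for general $b$ and for the max-flow game.

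\subsection{The Gap Between Complete and Partial Characterizations}

A sufficient condition and some counterexamples leave the boundary undetermined. Du et al.\ \cite{DFLLW26} have since extended the positive result to teams of any size, again with constant capacities. A few non-uniform cases are known from work on bargaining, see Section \ref{sec.related}. We know of no earlier result that identifies all the capacitated graphs for which the dual is complete under all weights.

The boundary has algorithmic meaning. The algorithms of \cite{Vaz23, GGSV24} for fair imputations search only the part of the core that the dual produces. Their answers are guaranteed to be the fairest in the core only when the characterization is complete.

\subsection{Closing the Gap}

Our main result is Theorem \ref{thm.main}. We state it here for a simple graph, bipartite or not. Vertex $i$ may be matched $b_i$ times and edge $e$ may be matched $d_e$ times, where $d_e = \infty$ is allowed. The dual value of an edge bound may be split in any way between the two endpoints.

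For $e = (i,j)$ let $u_e = \min\{d_e, b_i, b_j\}$. Call a vertex $i$ {\em constrained} if the numbers $u_e$ of its edges add up to more than $b_i$, and {\em exclusive} if, in addition, each of them equals $b_i$. Then the dual completely characterizes the core for all non-negative weights if and only if:
\begin{enumerate}
\item For every edge $e = (i,j)$, either $b_i = b_j$ or $d_e \le \min\{b_i, b_j\}$.
\item The edges at a constrained vertex $i$ all have the same $u_e$, and it divides $b_i$.
\item Every cycle through a constrained vertex contains at least two exclusive vertices.
\end{enumerate}
For bipartite graphs the criterion is the same if only strictly positive weights are allowed. The full theorem covers teams of any size. The conditions are always sufficient, and they are necessary if no team contains another.

The sufficiency half contains Vazirani's theorem, its extension to larger teams with linear objectives, and the non-uniform cases mentioned above. It also covers markets in which these structures are mixed. The necessity half shows that, for graphs, there are no further cases.

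The criterion is simple because it quantifies over all weights. Theorem \ref{thm.hard} shows that for a bipartite $b$-matching game with given weights, completeness is NP-complete to decide.

\subsection{The Three Conditions in the Tennis Club}

The tennis club of \cite{Vaz23} explains what each condition rules out. Players form doubles teams, and $b_i$ is the number of tournaments for which player $i$ has time. The dual pays only for capacity that is used up.

If the first condition fails, a player with spare time can be indispensable to a partner. If the second fails, a busy player can need a partner for only part of the tournaments the two could play. In both cases the core can reward someone to whom the dual gives nothing. If the third fails, two partners who compete for a busy player are connected by a chain of other teams. The dual prices their competition, but the core lets the chain bargain as a unit. Our proof turns each of these situations into explicit weights and an explicit core imputation that the dual misses.

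{\bf Organization of the paper:} Section \ref{sec.related} discusses earlier work and Section \ref{sec.prelim} defines the games. Section \ref{sec.main} proves the main theorem. Section \ref{sec.special} applies it to matching-based games and the max-flow game, and Section \ref{sec.fair} to fair imputations. Section \ref{sec.hard} treats given weights.

\section{Related Works}
\label{sec.related}

Owen \cite{Owe75} showed that optimal dual solutions give core imputations in linear production games. Kalai and Zemel \cite{KZ82} found network games in which the converse holds. Samet and Zemel \cite{SZ84} gave a necessary and sufficient condition for the converse in a given LP-game, together with classes of games that satisfy it. Our criterion is of a different kind: it is read off the teams and capacities, and it concerns all weights at once.

Deng, Ibaraki and Nagamochi \cite{DIN99} proved completeness for packing games with unit capacities. Du et al.\ \cite{DFLLW26} extended this to constant capacities and to a class of nonlinear objectives. We consider linear objectives only.

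For the $b$-matching game, dual imputations were studied in \cite{SLG01, Vaz23}. When each edge can be used once, sharing the edge duals between endpoints leads to the stable payoffs of Sotomayor \cite{Sot92}; see also \cite{BKPW18, Vaz22}. We take this convention from those works. Bateni et al.\ \cite{BHIM10} showed that stable payoffs fill the core in bipartite graphs with unit capacities on one side. Farczadi, Georgiou and K\"onemann \cite{FGK13} extended the link between bargaining solutions and the core and prekernel to a class that includes trees with arbitrary vertex capacities. Their sufficient condition forbids certain paths, called gadgets, relative to a given solution. These are the closest precursors we know of our third condition.

Testing core membership is co-NP-hard for the max-flow game \cite{FZCD02} and for $b$-matching games \cite{BKPW18, GTV25}. Gangam et al.\ \cite{GGSV24} compute leximin and leximax imputations among those produced by the dual, and show that fair imputations of the whole core of a max-flow game are NP-hard to find.

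Our sufficiency proof uses three known ideas: deriving a core description from a decomposition of fractional solutions, as in \cite{GS04}; rounding by a common random threshold, as in \cite{Cha00}; and gluing consistent distributions along a tree \cite{Vor62}.

\section{Definitions and Preliminary Facts}
\label{sec.prelim}

For a vector $x$ and an index set $A$, write $x(A) = \sum_{a \in A} x_a$.

\begin{definition}
A {\em market} $(N,E,b,d)$ consists of a finite set $N$ of {\em agents}, a set $E$ of non-empty subsets of $N$ called {\em teams}, a positive integer $b_i$ for each agent, and a bound $d_e \in \{1,2,\dots\} \cup \{\infty\}$ for each team. The set of teams containing $i$ is denoted by $\delta(i)$.
\end{definition}

Given weights $w \in \R^E_{\ge 0}$, the primal LP is
\begin{equation}
\label{eq.primal}
\max\ w \cdot x \quad \text{s.t.} \quad x(\delta(i)) \le b_i \ \ \forall i \in N, \qquad 0 \le x_e \le d_e \ \ \forall e \in E.
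\end{equation}

\begin{definition}
In the {\em capacitated packing game}, the {\em worth} $c(S)$ of $S \subseteq N$ is the largest value of an integral solution of (\ref{eq.primal}) that uses only teams contained in $S$. The {\em core} is
\[ \Core(w) = \{ p \in \R^N : p(N) = c(N), \ p(S) \ge c(S) \ \ \forall S \subseteq N \}. \]
\end{definition}

The function $c$ is monotone and non-negative, so core imputations are non-negative. In the dual of (\ref{eq.primal}), we write the variable of the bound $x_e \le d_e$ as a sum of shares $z_{ie}$, one for each $i \in e$. These variables are omitted when $d_e = \infty$. The {\em payoff} of agent $i$ is
\[ P_i(y,z) = b_i y_i + \sum_{e \in \delta(i)} d_e z_{ie}, \]
and the dual LP is
\begin{equation}
\label{eq.dual}
\min\ \sum_{i \in N} P_i(y,z) \quad \text{s.t.} \quad \sum_{i \in e} (y_i + z_{ie}) \ge w_e \ \ \forall e \in E, \qquad y, z \ge 0.
\end{equation}

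\begin{definition}
$\Dual(w)$ is the set of vectors $P(y,z)$ such that $(y,z)$ is feasible for (\ref{eq.dual}) and has value $c(N)$. The dual {\em completely characterizes the core} if $\Core(w) = \Dual(w)$.
\end{definition}

By LP-duality, $\Dual(w)$ is non-empty exactly when (\ref{eq.primal}) has an integral optimal solution, and it then consists of the payoffs of all optimal dual solutions. This is always the case if the agent--team incidence matrix is totally unimodular (TUM), as it is for bipartite graphs \cite[Chapter 19]{Sch86}. If $d \equiv \infty$, the payoff determines $y$, and our definition is that of \cite{Vaz23}.

\begin{lemma}
\label{lem.cs}
$\Dual(w) \subseteq \Core(w)$. Moreover, let $(y,z)$ and $x$ be feasible for (\ref{eq.dual}) and (\ref{eq.primal}), both of value $c(N)$, with $x$ possibly fractional. Then $y_i = 0$ whenever $x(\delta(i)) < b_i$, and $z_{ie} = 0$ whenever $x_e < d_e$.
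\end{lemma}

\begin{proof}
If a feasible $x$ uses only teams contained in $S$, then
\[ w \cdot x \le \sum_{i \in S} \Big( y_i\, x(\delta(i)) + \sum_{e \in \delta(i)} z_{ie} x_e \Big) \le \sum_{i \in S} P_i(y,z). \]
This gives the inclusion. For $S = N$ and $w \cdot x = c(N)$, the last inequality is tight term by term.
\end{proof}

\section{The Core of the Capacitated Packing Game}
\label{sec.main}

Let $u_e = \min\{d_e, \min_{i \in e} b_i\}$. Every feasible solution of (\ref{eq.primal}) satisfies $x \le u$.

\begin{definition}
Agent $i$ is:
\begin{enumerate}
\item {\em free} if $u(\delta(i)) \le b_i$;
\item {\em constrained} if $u(\delta(i)) > b_i$;
\item {\em exclusive} if it is constrained and $u_e = b_i$ for all $e \in \delta(i)$.
\end{enumerate}
Agents $i$ and $j$ are {\em twins} if $\delta(i) = \delta(j)$ and $b_i = b_j$. Every agent is its own twin.
\end{definition}

Twins are of the same type, and a constrained agent lies in at least two teams.

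\begin{definition}
A {\em chain} of length $m \ge 0$ is a sequence $e_0, j_1, e_1, \dots, j_m, e_m$ of teams and agents with $j_t \in e_{t-1} \cap e_t$ for each $t$. The agents $j_t$ are its {\em links}. A {\em bypass} of a constrained agent $i$ is a chain between two distinct teams of $\delta(i)$ in which no link is exclusive or a twin of $i$.
\end{definition}

The three conditions are:
\begin{enumerate}
\item[(C1)] $\min\{d_e, b_i\} = u_e$ for every team $e$ and every $i \in e$.
\item[(C2)] For every constrained $i$, all teams in $\delta(i)$ have the same $u_e$, and it divides $b_i$.
\item[(C3)] No constrained agent has a bypass.
\end{enumerate}
Given the list of teams, (C1) and (C2) can be checked directly, and (C3) by one graph search for each constrained agent. Under (C2), put $k_i = b_i/u_e$ for a constrained agent $i$ and any $e \in \delta(i)$. Then $|\delta(i)| \ge k_i + 1$, and $i$ is exclusive if and only if $k_i = 1$.

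\begin{theorem}
\label{thm.main}
Let $(N,E,b,d)$ be a market.
\begin{enumerate}
\item If (C1), (C2) and (C3) hold, then $\Core(w) = \Dual(w)$ for every $w \ge 0$.
\item If no team contains another and one of the conditions fails, then $\Core(w) \ne \Dual(w)$ for some $w \ge 0$.
\item If the incidence matrix is TUM and $\Core(w) \ne \Dual(w)$ for some $w \ge 0$, then the same holds on a non-empty open set of strictly positive weights.
\end{enumerate}
\end{theorem}

The three parts are proved in the next three subsections.

\subsection{The Conditions are Sufficient}

Assume (C1)--(C3). Call $F \subseteq E$ {\em admissible} if $|F \cap \delta(i)| \le k_i$ for every constrained $i$, and let $V(F)$ be the union of the teams in $F$. Using each $e \in F$ exactly $u_e$ times is then feasible, so
\begin{equation}
\label{eq.admissible}
c(V(F)) \ge \sum_{e \in F} u_e w_e .
\end{equation}
The next lemma decomposes a fractional solution into admissible sets, without involving any agent more often than necessary.

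\begin{lemma}
\label{lem.decompose}
Let $\xi \in [0,1]^E$ and $s \in [0,1]^N$ satisfy $\xi_e \le s_i$ for all $i \in e$, and $\xi(\delta(i)) \le k_i s_i$ for all constrained $i$. Then there are random admissible sets $F_1, \dots, F_r$ with
\[ \sum_{t=1}^r \Pr[e \in F_t] = \xi_e \ \ \forall e \in E, \qquad \sum_{t=1}^r \Pr[i \in V(F_t)] \le s_i \ \ \forall i \in N. \]
\end{lemma}

\begin{proof}
Lower each $s_i$ to the least value the hypotheses allow. Twins then have equal values.

{\bf A forest.} Call two teams equivalent if they are joined by a chain all of whose links are free, and call the equivalence classes {\em blocks}. Let $R$ contain one agent from each twin class of constrained, non-exclusive agents. Define a bipartite multigraph $\Gamma$ whose nodes are the blocks and the agents of $R$. For each $i \in R$ and $e \in \delta(i)$, it has an edge labeled $e$ from $i$ to the block containing $e$.

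Suppose $\Gamma$ has a cycle, possibly of two parallel edges. The cycle passes through some $i \in R$ along edges with distinct labels $e, f \in \delta(i)$. The rest of the cycle yields a chain from $e$ to $f$ whose links are free or lie in $R \setminus \{i\}$. This is a bypass of $i$, contrary to (C3). Hence $\Gamma$ is a forest.

Let $\Gamma_1, \dots, \Gamma_r$ be its trees and let $E_t$ be the union of the blocks in $\Gamma_t$. The sets $E_t$ partition $E$. All teams of a non-exclusive agent lie in a single $E_t$. An exclusive agent has at most one team in each $E_t$. Indeed, any two teams of $E_t$ are joined by a chain of non-exclusive links, and no such link is a twin of an exclusive agent.

{\bf A distribution at each node.} At a block $Q$, choose $\theta$ uniformly from $(0,1]$ and draw $\{e \in Q : \xi_e \ge \theta\}$. At $i \in R$, draw the empty set with probability $1 - s_i$. With probability $s_i$, draw a subset of $\delta(i)$ of size at most $k_i$ that contains each $e$ with probability $\xi_e/s_i$. Such a distribution exists because the polytope $\{\eta \in [0,1]^{\delta(i)} : \eta(\delta(i)) \le k_i\}$ is integral. At both kinds of node, a team $e$ of that node is drawn with probability $\xi_e$.

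{\bf Gluing.} Root $\Gamma_t$ and draw the set of the root. Then move down the tree. If a node is joined to its parent by an edge labeled $e$, draw its set conditioned on agreeing with the parent's set about whether $e$ is included. Both distributions include $e$ with probability $\xi_e$. So, by induction, the set at every node has the distribution prescribed for that node.

Let $F_t$ be the union of the sets drawn at the blocks of $\Gamma_t$. Then $\Pr[e \in F_t] = \xi_e$ for $e \in E_t$. For $i \in R$ in $\Gamma_t$, the agreements along the edges at $i$ show that $F_t \cap \delta(i)$ is the set drawn at $i$. It has at most $k_i$ teams and is non-empty with probability at most $s_i$. The same holds for the twins of $i$.

The teams of a free agent $i$ lie in one block, so $i$ is used with probability $\max_{e \in \delta(i)} \xi_e \le s_i$. An exclusive agent $i$ has at most one team in each $F_t$, so $\sum_t \Pr[i \in V(F_t)] = \xi(\delta(i)) \le s_i$. Thus each $F_t$ is admissible and all the claimed bounds hold.
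\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}, part 1]
Let $p \in \Core(w)$. Consider the following LP in the variables $x, s \ge 0$:
\begin{equation}
\label{eq.cone}
\max\ w \cdot x - p \cdot s \quad \text{s.t.} \quad x(\delta(i)) \le b_i s_i \ \ \forall i, \qquad x_e \le d_e s_i \ \ \forall i \in e \text{ with } d_e < \infty .
\end{equation}
We claim that its optimum is $0$. Take a feasible $(x,s)$ and scale it so that $s \le 1$. By (C1), $x_e \le \min\{d_e,b_i\}\, s_i = u_e s_i$ for $i \in e$. Together with (C2), this shows that $\xi_e = x_e/u_e$ and $s$ satisfy the hypotheses of Lemma \ref{lem.decompose}. By (\ref{eq.admissible}), the core constraints and $p \ge 0$,
\[ w \cdot x = \sum_t \mathbb{E}\Big[ \sum_{e \in F_t} u_e w_e \Big] \le \sum_t \mathbb{E}\big[ p(V(F_t)) \big] \le p \cdot s . \]
This proves the claim.

Therefore the dual of (\ref{eq.cone}) is feasible. Its constraints say that $(y,z)$ is feasible for (\ref{eq.dual}) and $P(y,z) \le p$. By weak duality, $c(N) \le \sum_i P_i(y,z) \le p(N) = c(N)$. Hence $p = P(y,z) \in \Dual(w)$. The other inclusion is Lemma \ref{lem.cs}.
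\end{proof}

\subsection{The Conditions are Necessary}

We will put positive weights on a set $W$ of teams and weight zero on all others. Only solutions supported on $W$ then matter for the worth. Say that $W$ {\em overloads} agent $h$ if $u(\delta(h) \cap W) > b_h$. A vector supported on $W$ is feasible exactly when $0 \le x \le u$ and the constraints of the overloaded agents hold.

Call $i$ a {\em veto agent} if every coalition without $i$ has worth $0$. By monotonicity, the following imputations are then in the core: the one giving $c(N)$ to $i$; and, for any $j \ne i$, the one giving $c(N \setminus \{j\})$ to $i$ and $c(N) - c(N \setminus \{j\})$ to $j$.

Part 2 of Theorem \ref{thm.main} follows from the next three lemmas. Only the second uses the hypothesis that no team contains another.

\begin{lemma}
\label{lem.C1}
If (C1) fails, then $\Core(w) \ne \Dual(w)$ for some $w \ge 0$.
\end{lemma}

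\begin{proof}
There are $e$ and $j \in e$ with $u_e < \min\{d_e, b_j\}$. Put weight $1$ on $e$ alone. Then $j$ is a veto agent, so some core imputation pays it $c(N) = u_e > 0$. By Lemma \ref{lem.cs}, applied to the solution that uses $e$ exactly $u_e$ times and nothing else, every imputation in $\Dual(w)$ pays $j$ nothing.
\end{proof}

\begin{lemma}
\label{lem.C2}
If no team contains another and (C2) fails, then $\Core(w) \ne \Dual(w)$ for some $w \ge 0$.
\end{lemma}

\begin{proof}
Let (C2) fail at $i$. We first find $A \subseteq \delta(i)$ and $e \in \delta(i) \setminus A$ with
\begin{equation}
\label{eq.jump}
u(A) < b_i < u(A) + u_e .
\end{equation}
Add the teams of $\delta(i)$ one at a time. Either some step gives (\ref{eq.jump}), or we reach a non-empty proper subset $A_0$ of $\delta(i)$ with $u(A_0) = b_i$. In the latter case there are $f \in A_0$ and $g \in \delta(i) \setminus A_0$ with $u_f \ne u_g$, since otherwise (C2) would hold at $i$. If $u_g > u_f$, take $A = A_0 \setminus \{f\}$ and $e = g$. If $u_g < u_f$, take $A = (A_0 \setminus \{f\}) \cup \{g\}$ and $e = f$.

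The set $A \cup \{e\}$ overloads $i$. Let $W$ be a minimal subset of it that overloads some agent, and let $H$ be the set of agents overloaded by $W$. Then $|W| \ge 2$, and by minimality each agent of $H$ lies in every team of $W$. Let $\beta = \min_{h \in H} b_h$, so that $\beta < u(W)$.

Put weight $1$ on the teams of $W$. The feasible solutions supported on $W$ are given by $0 \le x \le u$ and $x(W) \le \beta$. So $c(N) = \beta$, and this value is attained by $x_f = \beta u_f / u(W) < u_f$ for $f \in W$. By Lemma \ref{lem.cs}, every dual solution of value $c(N)$ has $z = 0$, and has $y_j = 0$ for $j \notin H$.

Agent $i$ is a veto agent. If $b_i > \beta$, then $x(\delta(i)) < b_i$, so the dual pays $i$ nothing, whereas a core imputation pays it $\beta$.

Otherwise $b_i \le \beta < u(W)$. Then $i \in H$ and $b_i = \beta$, and $e \in W$ by (\ref{eq.jump}). Choose $f \in W \setminus \{e\}$. Since $e \not\subseteq f$, there is $j \in e \setminus f$. This agent is not in $H$, so the dual pays it nothing. But
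\[ c(N \setminus \{j\}) \le u(W \setminus \{e\}) \le u(A) < b_i = c(N), \]
so some core imputation pays $j$ a positive amount.
\end{proof}

\begin{lemma}
\label{lem.C3}
If (C2) holds and (C3) fails, then $\Core(w) \ne \Dual(w)$ for some $w \ge 0$.
\end{lemma}

\begin{proof}
Choose a constrained agent $i$ and a bypass $e_0, j_1, \dots, j_m, e_m$ of $i$ so that $k = k_i$ is minimum and, subject to that, $m$ is minimum. Then the teams $e_t$ are distinct, the links are distinct, and the {\em inner} teams $e_1, \dots, e_{m-1}$ do not contain $i$. Otherwise there would be a shorter bypass of $i$.

Choose $B \subseteq \delta(i)$ with $|B| = k+1$ and $e_0, e_m \in B$. One case needs care: $m = 1$, and $j_1$ is constrained with $k_{j_1} = k$. Here $k \ge 2$, since $j_1$ is not exclusive, and $b_{j_1} = b_i$. As $i$ and $j_1$ are not twins, $\delta(i) \ne \delta(j_1)$. Also $e_0, i, e_1$ is a bypass of $j_1$. After exchanging the two agents if necessary, we have $\delta(i) \not\subseteq \delta(j_1)$. Since $|B| \ge 3$, we can and do choose $B \not\subseteq \delta(j_1)$.

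Let $W = B \cup \{e_1, \dots, e_{m-1}\}$ and let $H$ be the set of agents overloaded by $W$. These are the constrained agents $h$ with $|\delta(h) \cap W| > k_h$. In particular $i \in H$.

{\bf Claim.} {\em Every $h \in H$ satisfies $\delta(h) \cap W = B$ and $k_h = k$, and is not one of the links.}

First let $m = 1$, so that $W = B$. If $k_h < k$, then $i$ is neither exclusive nor a twin of $h$. Two teams of $\delta(h) \cap B$ and the link $i$ then form a bypass of $h$, contradicting the choice of $k$. So $k \le k_h < |\delta(h) \cap B| \le k+1$, which gives both equalities. Our choice of $B$ now excludes $h = j_1$.

Next let $m \ge 2$. There are three cases.
\begin{enumerate}
\item {\em $h$ is a twin of $i$.} The claim is immediate.
\item {\em $h$ is exclusive.} Then $h$ is not a link. Any two teams of $W$ are joined by a chain with links among $i, j_1, \dots, j_m$. If $k \ge 2$, none of these agents is exclusive, so $h$ has a bypass although $k_h = 1 < k$. Hence $k = 1$ and $W = \{e_0, \dots, e_m\}$. If $h$ lies in $e_r$ and $e_t$ with $r < t$, then it has a bypass of length $t - r$. This forces $(r,t) = (0,m)$, so $\delta(h) \cap W = \{e_0, e_m\} = B$.
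\item {\em $h$ is neither.} Then $h$ may serve as a link in a bypass of $i$, and it lies in at least three teams of $W$. It lies in at most one team of $B$, since $m \ge 2$. So it lies in two inner teams $e_r, e_t$ with $r < t$, and in a third team $g \in W$. If $g$ is on the chain, then the first and last of these three teams are at least two steps apart, and linking them by $h$ shortens the bypass. If $g \in B \setminus \{e_0,e_m\}$, then $e_0, j_1, \dots, e_r, h, g$ is a bypass of length $r+1 < m$. So this case does not occur.
\end{enumerate}
This proves the claim.

{\bf The weights.} Put $w_g = 1/u_g$ for $g \in W$. Let $\bar u$ be the common value of $u$ on $B$. By the claim, $b_h = k \bar u$ for all $h \in H$, and the feasible solutions supported on $W$ are given by $0 \le x \le u$ and $x(B) \le k \bar u$. So the worth of $S$ is the number of inner teams contained in $S$, plus the smaller of $k$ and the number of teams of $B$ contained in $S$. In particular $c(N) = m - 1 + k$.

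{\bf The imputation.} Let $p$ pay $1$ to each link, $k-1$ to $i$, and nothing to the others. Then $p(N) = c(N)$. Let $S$ contain exactly $r$ links, and put $\sigma = 1$ if $i \in S$ and $\sigma = 0$ otherwise.

If $r = 0$, then $S$ contains none of $e_0, \dots, e_m$, so $c(S) \le (k-1)\sigma = p(S)$. If $r \ge 1$, then $S$ contains at most $r-1$ inner teams, because the inner team $e_t$ contains both $j_t$ and $j_{t+1}$. So
\[ c(S) \le r - 1 + k\sigma \le r + (k-1)\sigma = p(S). \]
Hence $p \in \Core(w)$. By the claim, $p(H) = k-1$.

{\bf The dual misses it.} Set $x_g = u_g$ on inner teams and $x_g = k \bar u/(k+1)$ on $B$. This solution is feasible and has value $c(N)$. By Lemma \ref{lem.cs}, a dual solution of value $c(N)$ has $z_{j e_0} = 0$ for all $j \in e_0$, and $y_j = 0$ for $j \in e_0 \setminus H$. The dual constraint of $e_0$ then gives $y(H) \ge 1/\bar u$. So the agents of $H$ receive at least $k \bar u \cdot y(H) \ge k$ in total, and $p \notin \Dual(w)$.
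\end{proof}

\subsection{Strictly Positive Weights}

We use Hoffman's error bound \cite{Hof52}: for every matrix $A$ there is a constant $\kappa$ such that, whenever $\{q : Aq \ge a\}$ is non-empty, every point $p$ is within distance $\kappa \|(a - Ap)^+\|$ of it.

\begin{proof}[Proof of Theorem \ref{thm.main}, part 3]
We show that the set of $w \ge 0$ with $\Core(w) = \Dual(w)$ is closed. Its complement in $\R^E_{\ge 0}$ is then relatively open and non-empty, which gives the statement.

Let $w^n \to w$ with $\Core(w^n) = \Dual(w^n)$, and let $p \in \Core(w)$. By TUM, each $\Core(w^n)$ is non-empty. These polyhedra have the same constraint matrix as $\Core(w)$, and their right-hand sides converge to those of $\Core(w)$. By Hoffman's bound there are $p^n \in \Core(w^n)$ with $p^n \to p$. Write $p^n = P(y^n, z^n)$ with $(y^n,z^n)$ dual feasible for $w^n$. This sequence is bounded, since $b, d \ge 1$. Any limit point of it shows that $p \in \Dual(w)$.
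\end{proof}

\section{Matching-Based Games and the Max-Flow Game}
\label{sec.special}

\subsection{Games Without Team Bounds}

The next corollary gives Theorem 9 of \cite{Vaz23} and its converse, for teams of any size.

\begin{corollary}
\label{cor.uniform}
In any market with $d \equiv \infty$, the dual completely characterizes the core for all $w \ge 0$ if and only if agents who share a team have equal capacities.
\end{corollary}

\begin{proof}
The stated condition is (C1), so it is necessary by Lemma \ref{lem.C1}. If it holds, then $u_e = b_i$ for all $i \in e$, which gives (C2). Also, every agent in two or more teams is exclusive, which gives (C3).
\end{proof}

\subsection{Games on Graphs with Edge Bounds}

\begin{corollary}
\label{cor.graph}
Let $(N,E)$ be a simple graph. The dual completely characterizes the core for all $w \ge 0$ if and only if (C1) and (C2) hold and every cycle through a constrained vertex contains at least two exclusive vertices. If the graph is bipartite, the same is true with $w > 0$ in place of $w \ge 0$.
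\end{corollary}

\begin{proof}
No edge contains another, and a constrained vertex has no twin but itself. The links of a bypass of $i$ form a walk between two distinct neighbors of $i$ that avoids $i$ and all exclusive vertices. So $i$ has a bypass exactly when it lies on a cycle whose other vertices are all non-exclusive. Such a pair of vertex and cycle exists exactly when some cycle contains a constrained vertex and at most one exclusive vertex. Now apply Theorem \ref{thm.main}.
\end{proof}

If $d \equiv 1$, then (C1) and (C2) hold automatically, and only the cycle condition remains. It holds in forests, in bipartite graphs with unit capacities on one side, and when every vertex is free. It also holds if the graph is built from such pieces by identifying vertices of capacity $1$, provided each identified vertex keeps capacity $1$ and each cycle that meets the edges of several pieces passes through at least two identified vertices. Here the pieces of the third kind are required to have their identified vertices of degree $1$ within the piece, as freeness already implies.

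\begin{example}
Take a $4$-cycle with $d \equiv 1$. With capacities $(1,2,1,2)$ in cyclic order there are two exclusive vertices, so the dual is complete for all weights. With capacities $(1,2,2,2)$ there is only one. Under unit weights, $(0,1,1,1)$ is then a core imputation, but the dual always pays the first vertex at least $1$.
\end{example}

\begin{remark}
For bipartite graphs, (\ref{eq.primal}) is the LP of the Hoffman--Kruskal game of \cite{Vaz23} with zero lower bounds. Section 6.2 of that paper asks for further sub-cases of this game with a complete characterization, and finds none. There, a coalition's value is its {\em surplus}: its worth minus $\sum_e d_e z_e$, computed from an optimal dual solution of its own subgraph, where $z_e$ is the variable of the bound on $e$. Corollary \ref{cor.graph} answers the same question when the worth itself is distributed.

We use the worth because, with the surplus so defined, the core can be empty, contrary to \cite[Theorem 12]{Vaz23}. Let $i$ have capacity $3$ and be adjacent to $\ell_1, \ell_2, j_1, j_2$, and let $j_t$ have one further neighbor $j'_t$. Give $j_1, j_2$ capacity $1$, give the four leaves capacity $2$, and set all weights and edge bounds to $1$. The edges $(i,\ell_t)$ and $(j_t,j'_t)$ form an optimal solution that saturates only $j_1$ and $j_2$. So the total surplus is $y_{j_1} + y_{j_2} \le 2$. In the star formed by $i$ and its neighbors, $x \equiv 3/4$ is optimal, so $z = 0$ and the surplus is $3$.
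\end{remark}

\subsection{The Max-Flow Game}

The max-flow game with integral capacities is a capacitated packing game. The agents are the arcs, the teams are the simple $s$--$t$ paths, and $w \equiv 1$. With $d \equiv \infty$, the dual solutions are the arc lengths under which every $s$--$t$ path has length at least $1$, as in \cite[Section 8]{Vaz23}. Corollary \ref{cor.uniform} then gives the known completeness for equal capacities \cite{KZ82, DIN99, DFLLW26}.

One may instead let $d_e$ be the smallest capacity on the path $e$. This leaves the game unchanged and makes (C1) hold. The resulting dual is complete on every network that satisfies (C2) and (C3). These networks include the ones with equal capacities, and the ones in which every arc is free. The latter are exactly the networks whose flow game is convex \cite{XZF26}. Since there may be exponentially many paths, we make no claim about running time here.

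\section{Min-Max Fair, Max-Min Fair and Equitable Core Imputations}
\label{sec.fair}

Fix a non-empty set $A$ of agents, such as those who are paid in some core imputation. Following \cite{Vaz23}, a core imputation is {\em min-max fair} if it minimizes $\max_{i \in A} p_i$, {\em max-min fair} if it maximizes $\min_{i \in A} p_i$, and {\em equitable} if it minimizes the difference of the two. Here the comparison is with all core imputations.

\begin{corollary}
\label{cor.fair}
Let a market with explicitly listed teams satisfy (C1)--(C3), and let $w \ge 0$ be rational. The core is non-empty if and only if (\ref{eq.primal}) has an integral optimal solution. If it is non-empty, then core membership can be tested in polynomial time, and min-max fair, max-min fair and equitable core imputations can be found in polynomial time.
\end{corollary}

\begin{proof}
The first statement follows from $\Core(w) = \Dual(w)$. If the core is non-empty, it is the image under $P$ of the optimal face of (\ref{eq.dual}). Membership of $p$ is tested by adding the equations $P(y,z) = p$ to the description of this face. For the fair imputations, proceed as in \cite[Section 9]{Vaz23}: add the constraints $\beta \le P_i(y,z) \le \alpha$ for $i \in A$, and minimize $\alpha$, maximize $\beta$, or minimize $\alpha - \beta$. All these LPs have polynomial size.
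\end{proof}

\section{Can Completeness be Tested for Given Weights?}
\label{sec.hard}

A market that violates our conditions may still have $\Core(w) = \Dual(w)$ for particular weights. In this section $d \equiv \infty$, so the games and duals are those of \cite[Sections 5 and 8]{Vaz23}.

\begin{theorem}
\label{thm.hard}
Deciding whether $\Core(w) = \Dual(w)$ is NP-complete for bipartite $b$-matching games, and NP-hard for max-flow games. Both hardness results hold with unit weights and polynomially bounded capacities.
\end{theorem}

\begin{proof}
{\bf Membership in NP.} In a bipartite $b$-matching game, equality holds exactly when, for each edge $(i,j)$, the inequality $p_i/b_i + p_j/b_j \ge w_{ij}$ is valid for the core. The core is non-empty. By the affine Farkas lemma and Carath\'eodory's theorem \cite[Chapter 7]{Sch86}, a valid inequality follows from a non-negative combination of at most $|N|+1$ core inequalities, with coefficients of polynomial size. This certificate can be verified, because each $c(S)$ is computable in polynomial time.

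{\bf The reduction.} We reduce from Exact Cover by $3$-Sets \cite{GJ79}: given $n$ triples on $3q$ elements, $q \ge 1$, do $q$ of them cover all elements? Let $K = n + q + 2$. The two sides of the graph are as follows.
\begin{center}
\begin{tabular}{ll|ll}
Side $L$ & Capacity & Side $R$ & Capacity \\ \hline
$3q$ elements & $K$ & $3q+K$ guards & $K$ \\
$K$ fillers & $K$ & $K$ guards & $K-1$ \\
$K$ fillers & $K-1$ & $n$ triples & $3K-1$ \\
one partner per triple & $3K-1$ & agent $a'$ & $M$ \\
agent $a$ & $M$ & &
\end{tabular}
\end{center}
Here $M$ is the total capacity of the guards minus $q$. Each triple is adjacent to its three elements and its partner. Each guard is adjacent to all of $L$. Finally, $a$ is adjacent to $a'$. All weights are $1$.

Call a coalition {\em perfect} if some $b$-matching inside it saturates all its members. If $S$ is perfect, then $b(S \cap L) = b(S \cap R)$ and $c(S) = b(S)/2$. Otherwise $c(S) \le (b(S)-1)/2$.

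The set $N$ splits into perfect pairs: $a$ with $a'$, each triple with its partner, and each element or filler with a guard of the same capacity. So $N$ is perfect, and in any partition of $N$ into perfect coalitions, a core imputation pays each part exactly its worth.

{\bf The shape of the core.} Write a core imputation as $p_i = b_i(\frac12 + \theta_i)$ for $i \in L$ and $p_i = b_i(\frac12 - \theta_i)$ for $i \in R$. Each part $S$ of a partition into perfect coalitions gives the equation
\[ \sum_{i \in S \cap L} b_i \theta_i = \sum_{i \in S \cap R} b_i \theta_i . \]
The pairings show that $a$ and $a'$ have a common value $\tau$, and that each triple has the value of its partner. They also show that the elements, fillers and guards of capacity $K$ have a common value $\theta$, and those of capacity $K-1$ a common value $\theta'$. We use two more kinds of partition. In both, the agents not mentioned can be paired as before.
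\begin{enumerate}
\item One part has $K-1$ fillers of capacity $K$ and the $K$ guards of capacity $K-1$. Another has the $K$ fillers of capacity $K-1$ and $K-1$ guards of capacity $K$. This gives $\theta' = \theta$.
\item One part has a triple, its three elements, a filler of capacity $K-1$ and a guard of capacity $K$. It is perfect: the triple takes $K$, $K$ and $K-1$ units from its elements, and the guard takes what is left. Another part has the triple's partner and three guards of capacities $K$, $K$ and $K-1$. This shows that the partner has value $\theta$.
\end{enumerate}
So $\theta_i = \theta$ for all $i \notin \{a,a'\}$. Denote a vector of this form by $p^{\theta,\tau}$. If it is non-negative, it lies in $\Dual(w)$ exactly when $\tau \ge \theta$, because only the edges from $a$ to the guards can violate dual feasibility.

{\bf Critical coalitions.} A perfect coalition containing $a'$ must contain $a$. Call a perfect coalition {\em critical} if it contains $a$ but not $a'$. For perfect $S$, the quantity $p^{\theta,\tau}(S) - c(S)$ equals $(\tau - \theta)M$ if $S$ is critical, and $0$ otherwise.

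If a critical coalition exists, then $\tau \ge \theta$ throughout the core, and $\Core(w) = \Dual(w)$. If none exists, take $\theta = 0$ and $\tau = -1/(2M)$. This vector pays every perfect coalition its worth, and pays every other coalition at least $(b(S)-1)/2$. So it lies in $\Core(w) \setminus \Dual(w)$. It remains to show that a critical coalition exists if and only if an exact cover does.

Given an exact cover, take its $q$ triples, all elements, all guards and $a$. Each triple is saturated by its elements and leaves one unit of one element unused. The guards take these $q$ units and the $M$ units of $a$. This coalition is critical.

Conversely, let $S$ be critical and fix a saturating $b$-matching. Agent $a$ takes $M$ units from the guards, and each guard has capacity more than $q$. So all guards are in $S$, and they give exactly $q$ units to $L \setminus \{a\}$. Hence $S$ contains no filler, and contains a partner only together with its triple.

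Call a triple in $S$ {\em chosen} if its partner is not in $S$. Let $S$ have $\ell$ chosen triples and $r$ elements. From $b(S \cap L) = b(S \cap R)$ we get $rK = q + \ell(3K-1)$, so $\ell \equiv q \pmod K$. Since $\ell, q < K$, we have $\ell = q$ and $r = 3q$.

A triple in $S$ that is not chosen gives the elements exactly as many units as its partner takes from the guards. So the elements receive only $q < K$ units in total from agents other than chosen triples. Every element therefore belongs to a chosen triple, and the $q$ chosen triples form an exact cover.

{\bf The max-flow game.} Introduce an arc $(s,i)$ of capacity $b_i$ for each $i \in L$, and an arc $(j,t)$ of capacity $b_j$ for each $j \in R$. Replace each edge by two parallel {\em middle} arcs from $L$ to $R$, each of capacity $b(N)+1$.

Deleting one middle arc does not change the maximum flow, so the core pays it nothing. It is never saturated, so the dual gives it length zero. The core is therefore determined by the coalitions that contain all middle arcs, and their worths are those of the $b$-matching game. The dual constraints become $y_i + y_j \ge 1$ for each edge $(i,j)$. Apart from the zero coordinates, the two games have the same sets $\Core(w)$ and $\Dual(w)$.
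\end{proof}

\section{Discussion}

Theorem \ref{thm.main} does not cover lower bounds on teams, and its converse does not cover nested teams. In the latter case (C2) is not necessary. For instance, take teams $\{i\}$ and $\{i,j\}$ with bounds $2$ and $1$, and let $b_i = 2$ and $b_j = 1$. Then (C2) fails, yet for all weights both the core and the dual allow $j$ exactly the amounts between $0$ and its marginal contribution. An exact criterion for nested teams remains open.

Theorem \ref{thm.hard} uses capacities that grow with the instance. We do not know the complexity of the same question when all capacities are bounded by a constant.

\end{document}
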